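# Metastability of Clipper: The Cost of a Fixed Communication Price in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

Communication-aware client sampling in wireless federated learning (FL) often minimizes the variance of an unbiased update plus a fixed price times the upload time. The variance depends on gradient norms, which in turn depend on earlier sampling decisions. In this work, we ask what this feedback does when one model fits the data of all clients. We answer the question for the Clipper algorithm on noiseless linear regression in dimension $d$, with IID data and Rayleigh fading. Uniform sampling reaches any fixed error in $O(d)$ rounds. Clipper needs $e^{\Theta(d)}$ rounds to reach any fixed error below a positive threshold, whatever the power budgets. For non-binding budgets, we determine the threshold and the exponent exactly. When $m$ of $N$ statistically identical clients are sampled on average, reaching a small error takes $(\Theta(N/m))^d$ rounds, with constants independent of the learning rate and the price. Tuning these two parameters to the target error still loses an unbounded factor in communication time. Finally, we give a normalized variant that converges linearly on all smooth strongly convex interpolation problems with convex sample losses, meets the power budgets, and has bounded expected time per round.

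CCS Concepts: • **Computing methodologies** → **Machine learning**; **Distributed algorithms**; • **Networks**.

Additional Key Words and Phrases: federated learning, client sampling, power allocation, interpolation, metastability

## 1 INTRODUCTION

In federated learning (FL), a server trains one model on data that remain at $N$ clients [11]. With equal data sizes, the objective is

$$\min_{w\in\mathbb R^d} f(w):=\frac1N\sum_{n=1}^N f_n(w),\tag{1}$$

where $f_n$ is the loss of client $n$. Uploads over fading channels are slow, so only some clients transmit in each round. Dividing each received update by its sampling probability keeps the aggregate unbiased.

Xu, Liang, Boudreau, and Sokun [17] proposed Clipper to choose the sampling probabilities and transmission powers online. Its unbiased version minimizes a variance term, built from the current gradient norms, plus $\lambda_c$ times the expected upload time. Virtual queues enforce long-term power budgets. Its performance guarantee treats the gradient norms as independent across rounds. Xu et al. note that the norms depend on past sampling, and they regard this dependence as generally weak.

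We examine the dependence in the interpolation regime, where one model minimizes every sample loss. Here the gradient noise vanishes at the optimum, and unbiased sampling with fixed probabilities converges linearly at a suitable constant learning rate. Our question is: *how long does Clipper take to find a model on which all clients agree?*

The answer comes from a feedback loop. As the gradients shrink, the fixed price dominates the per-round objective. An expensive client is then sampled with probability proportional to its gradient norm, so its reweighted update does not shrink. Each such upload restores some error, which makes further expensive uploads more likely. Our contributions are the following.

- We prove that Clipper needs exponentially many rounds on a noiseless regression problem with IID data and isotropic Hessian. This holds for all power budgets and all values of the queue parameter (Theorem 1).
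- For non-binding budgets, we find the exact error threshold between linear and exponential hitting times, and the exact exponent (Theorem 2). For homogeneous channels and small target errors, the exponent is $\log(N/m)+O(1)$, uniformly in the learning rate and the price (Theorem 3).
- For non-binding budgets, every constant learning rate and price need communication time $\Omega(dL^2)$ to reduce the error by a factor $e^L$ (Theorem 4). Our variant, Clipper-Relative, needs $O(dL)$ under any budgets, and its guarantee extends to non-IID data (Theorem 5).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 treats three cases with increasing precision. Section 5 restores linear convergence, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Client Sampling and Communication Resource Allocation

Optimal client sampling (OCS) [3] minimizes variance for a given expected number of clients and ignores the channels. The scheduler of [14] uses channels and virtual queues [12] and ignores the gradient norms. Both are unchanged when all gradients are rescaled, so neither has the feedback studied here. Approximations of the total training time are optimized in [9, 18]. A weighted sum of a gradient-dependent variance and latency is used in [15], with one client per round, and in Clipper [17]. We know of no earlier hitting-time lower bound for such schedulers.

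Two classical facts are close to our mechanism. In threshold sampling for network measurement [4], minimizing variance plus a fixed sampling cost causes all small sampled items to be reported at the same size. Also, the sign algorithm of adaptive filtering takes steps that do not shrink with the error, and it retains a residual error governed by its step size [7]. In Clipper, such steps become rare near the optimum and compete with ordinary gradient steps from cheap clients. Our results quantify this competition.

### 2.2 Interpolation and Exit Times

Linear convergence under interpolation is known for the randomized Kaczmarz method [16] and for stochastic gradient descent (SGD) [10]. Recent work studies the tails of SGD in this regime [6] and the minimax complexity of federated optimization [13]. Those analyses do not involve a price on uploads.

Reducing high-dimensional SGD to a few summary statistics is standard [2]. Our proofs also use the ideas of exponential drift analysis [8] and of the quasipotential [5], although we prove the estimates that we need. Exponential convergence times for SGD were obtained in [1] from barriers in non-convex losses. In our setting, the loss is strongly convex and the scheduler creates the barrier.

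## 3 A CLOSED-LOOP MODEL OF CLIPPER

Throughout, $\log$ is the natural logarithm. The letters $b$ and $C$ denote positive constants that may change between lines and never depend on $d$ or $t$. We omit the round index when possible and mark next-round values by $+$.

### 3.1 Wireless FL System Model

We study Clipper-Unbiased [17, Algorithm 2] with equal client weights and one local step. The expected number of sampled clients is an integer $m$ with $1\le m\le N-1$.

The channel gains $h_n^{(t)}$ are exponentially distributed, with means that may depend on $n$. They are independent across clients and rounds, and independent of the data. An upload of $M$ bits at power $P\le P_{\max}$, with bandwidth $B$ and noise power $N_0$, takes time

$$\tau(h,P)=\frac{M}{B\log_2(1+hP/N_0)}.\tag{2}$$

Consequently, for constants $k_n>0$,

$$\Pr\{\tau(h_n,P_{\max})>x\}\sim k_n/x\qquad(x\to\infty).\tag{3}$$

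In each round, client $n$ computes a stochastic gradient $g_n$ and reports its realized norm $G_n=\|g_n\|$. The server chooses probabilities $q_n$, draws independent indicators $a_n\sim\mathrm{Bernoulli}(q_n)$, and sets

$$w^+=w-\frac{\eta}{N}\sum_{n=1}^N\frac{a_n}{q_n}g_n.\tag{4}$$

### 3.2 Per-round Subproblem and Its Solution

Let $z_n=Z_n/V$, where $Z_n$ is the virtual queue of client $n$ and $V>0$ is the drift-plus-penalty parameter. Clipper first chooses the power $P_n$ that attains

$$c_n=\min_{0<P\le P_{\max}}\{\lambda_c\tau(h_n,P)+z_nP\},\tag{5}$$

where $\lambda_c>0$. It then solves

$$\min_{q}\ \sum_{n=1}^N\left(\frac{G_n^2}{Nq_n}+c_nq_n\right)\quad\text{s.t.}\quad\sum_{n=1}^Nq_n=m,\quad 0\le q_n\le1.\tag{6}$$

With budgets $\bar P_n>0$, the queues start at zero and evolve by

$$z_n^+=\max\{z_n+(q_nP_n-\bar P_n)/V,\,0\}.\tag{7}$$

Let $c_{(1)}\le\dots\le c_{(N)}$ be the ordered costs, and define the gaps $\delta_n=\max\{c_n-c_{(m)},0\}$.

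**Lemma 1.** *If all $G_n>0$, the solution of (6) is unique, positive, and continuous in $(G,c)$, and*

$$\sqrt{N\delta_n}\ \le\ \frac{G_n}{q_n}\ \le\ \max\Big\{G_n,\ \sqrt{Nc_n}+\frac1m\sum_kG_k\Big\}.\tag{8}$$

*The upper bound also holds when some norms vanish, with $0/0=0$.*

*Proof.* The objective is strictly convex and diverges as any $q_n\to0$, which gives the first claims. The KKT conditions provide a multiplier $\nu$ such that

$$\frac{G_n^2}{Nq_n^2}\ge c_n+\nu,\quad\text{with equality if }q_n<1.\tag{9}$$

All probabilities are positive, so at most $m-1$ of them equal one. One of the $m$ cheapest clients therefore has equality in (9). Hence $\nu>-c_{(m)}$, which gives the lower bound.

If $\nu>0$, then $q_k\le G_k/\sqrt{N\nu}$ for every $k$, including those with $G_k=0$. Summing gives $\sqrt{N\nu}\le\sum_kG_k/m$. For either sign of $\nu$, the upper bound now follows from (9). □

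The lower bound in (8) does not involve the gradients. An upload from outside the $m$ cheapest clients contributes a step of length at least $\eta\sqrt{\delta_n/N}$, however close the model is to the optimum.

**Lemma 2.** *Suppose the powers are chosen by (5), with any causal rule for $q$. There are $z_1,b_0,C_0,\theta_0>0$, independent of that rule and of the learning problem, such that $\|z^+-z\|\le C_0$ and the conditional mean of $\|z^+\|-\|z\|$ is at most $-b_0$ whenever $\|z\|>z_1$. Moreover, $\sup_t\mathbb E e^{\theta_0\|z^{(t)}\|}\le C$.*

*Proof.* See Appendix A. □

### 3.3 Learning Problem and Error Dynamics

In each round, every client draws a fresh feature vector $x_n$, uniform on the unit sphere of $\mathbb R^d$, with label $\langle x_n,w^*\rangle$. The loss is half the squared residual, so $g_n=\langle x_n,e\rangle x_n$, where $e=w-w^*$. The mean squared prediction error is $u=\|e\|^2/d$.

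We fix $u^{(0)}=u_0$ and all system parameters, let $d\to\infty$, and study

$$T_\varepsilon=\min\{t:u^{(t)}\le\varepsilon\},\qquad0<\varepsilon<u_0.$$

Put $\xi_n=\sqrt d\,\langle x_n,e\rangle/\|e\|$ and $s_n=\eta a_n/(Nq_n)$. Then $G_n=\sqrt u\,|\xi_n|$, and (4) gives

$$\frac{u^+}{u}=1-\frac2d\sum_ns_n\xi_n^2+\frac1d\Big\|\sum_ns_n\xi_nx_n\Big\|^2.\tag{10}$$

By rotational invariance, $(u,z)$ is a Markov chain. Given its state, define

$$X_d=\frac d2\log\frac{u^+}{u},\qquad\sigma_d(u,z)=\frac1{N^2}\sum_n\mathbb E\frac{\xi_n^2}{q_n}.$$

In the *limiting round*, the $\xi_n$ are independent standard normal variables, and $G,q,a,s$ are generated from them as above. Let $\sigma(u,z)$ be the corresponding value of $\sigma_d$, and put

$$X=\frac12\sum_n\xi_n^2(s_n^2-2s_n),\qquad\text{so that}\qquad\mathbb EX=\frac{\eta^2}{2}\sigma(u,z)-\eta.\tag{11}$$

**Lemma 3.** *The following hold for every $\eta>0$.*

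*(a) We have $u^+/u\ge1-S_d$, where $S_d\sim\mathrm{Beta}(N/2,(d-N)/2)$. Thus $X_d\ge-Y_d$ for $Y_d=-\frac d2\log(1-S_d)$. For $0\le\alpha<1$, $\mathbb Ee^{\alpha Y_d}\to(1-\alpha)^{-N/2}$.*

*(b) Along states converging to $(u,z)$ with $u>0$, $X_d$ converges in law to $X$, and $\sigma_d\to\sigma(u,z)$. Both $\sigma$ and the law of $X$ are continuous in $(u,z)$.*

*(c) We have*

$$\mathbb E[u^+\mid u,z]=u+\frac ud\Big(-2\eta+\eta^2\sigma_d+\frac{\eta^2(N-1)}{Nd}\Big),\tag{12}$$

$$\max\{\sigma_d,\sigma\}\le\frac1N+\frac1m+C\sqrt{\frac{1+\|z\|}{u}},\qquad\sigma\ge\frac{\sqrt{2/\pi}}{N^{3/2}\sqrt u}\sum_n\mathbb E\sqrt{\delta_n}.\tag{13}$$

*Proof.* See Appendix A. □

Identity (12) also holds for uniform sampling and OCS, for which $\sigma_d\le1/m$. When $\eta\le m$ and $d\ge2m$, both satisfy $\mathbb Eu^{(t)}\le u_0e^{-\eta t/(2d)}$.

## 4 CASE STUDIES OF THE HITTING TIME

Throughout this section, $0<\eta\le m$. This range includes $\eta=m$, which asymptotically optimizes (12) for uniform sampling.

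### 4.1 Case One: Arbitrary Power Budgets

We first allow arbitrary budgets, channel means, and $V$.

**Theorem 1.** *There is $u_1>0$, independent of $d$, with the following property. For every $\varepsilon<\min\{u_0,u_1\}$ and $\chi>0$, there are $b,C>0$ such that, for all large $d$,*

$$\Pr\{e^{bd}\le T_\varepsilon\le e^{Cd}\}\ge1-\chi.$$

*Proof.* See Appendix B. □

Thus Clipper is exponentially slower than uniform sampling at the same learning rate. This is consistent with the convergence bounds of [17], which contain a variance term that need not vanish. It shows that the dependence between rounds can determine the outcome of training.

### 4.2 Case Two: Non-binding Power Budgets

We call the budgets *non-binding* if $\bar P_n\ge P_{\max}$ for all $n$. Then $z\equiv0$ and $c_n=\lambda_c\tau(h_n,P_{\max})$, so we drop $z$ from the notation. The channel means may still differ. For the limiting round at error $u$, define

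$$\Lambda(u,\alpha)=\mathbb Ee^{-\alpha X},\qquad\alpha(u)=\sup\{\alpha\ge0:\Lambda(u,\alpha)\le1\}.$$

**Theorem 2.** *Suppose the budgets are non-binding. The equation $\sigma(u)=2/\eta$ has a unique solution $u_*>0$. The function $\alpha(\cdot)$ is continuous, takes values in $[0,1]$, and is positive exactly on $(0,u_*)$.*

*(i) If $\varepsilon>u_*$, then $\mathbb ET_\varepsilon=O(d)$.*

*(ii) If $\varepsilon<u_*$, then, in probability,*

$$\frac1d\log T_\varepsilon\ \longrightarrow\ I(\varepsilon):=\int_\varepsilon^{u_*}\frac{\alpha(u)}{2u}\,du.\tag{14}$$

*Proof.* See Appendix C. □

The solution of (6) depends on $u$ and $\lambda_c$ only through $u/\lambda_c$. Hence $u_*$ is proportional to $\lambda_c$, while $I(0)$ does not depend on it. A smaller price lowers the threshold but leaves the full escape exponent unchanged.

### 4.3 Case Three: Homogeneous Channels

When the channels have a common mean, we can evaluate the exponent up to an additive constant. Let $\lambda=\lambda_cM\log(2)/B$.

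**Theorem 3.** *Suppose the budgets are non-binding, the channels have a common mean, and $m\le N/2$. There is a constant $C$, depending only on the mean signal-to-noise ratio $P_{\max}\mathbb Eh_1/N_0$, such that*

$$\frac{\eta^2\lambda}{CN}\le u_*\le\frac{C\eta^2\lambda}{N},\qquad\Big|I(\varepsilon)-\log\frac Nm\Big|\le C\quad\text{for }0\le\varepsilon\le\Big(\frac mN\Big)^2u_*.$$

*Proof.* See Appendix D. □

For positive $\varepsilon$ in this range, $T_\varepsilon$ lies between $(N/(C'm))^d$ and $(C'N/m)^d$ with probability tending to one, where $C'=e^{C+1}$. For comparison, blind search needs $(N/m)^d$ uniform draws from a ball, on average, to hit a concentric ball whose radius is smaller by the factor $m/N$. Clipper crosses this range of errors at the same exponential cost, up to a constant in the base.

## 5 RESTORING LINEAR CONVERGENCE

### 5.1 Limits of Parameter Tuning

One can avoid the barrier by choosing $\eta$ and $\lambda_c$ so that $u_*<\varepsilon$. However, a small price makes the scheduler almost ignore the channels while the error is large. By (3), ignoring them completely gives infinite expected time per round.

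Let $W_\varepsilon$ be the total upload time $\sum_na_n\tau(h_n,P_n)$, summed over the first $T_\varepsilon$ rounds, and let $L=\log(u_0/\varepsilon)$.

**Theorem 4.** *Suppose the budgets are non-binding. There is $b>0$, independent of $\eta,\lambda_c,u_0,\varepsilon$, such that for all fixed $\eta>0$, $\lambda_c>0$, and $0<\varepsilon<u_0$,*

$$\lim_{d\to\infty}\Pr\{W_\varepsilon\ge b\,dL^2\}=1.$$

*Proof.* See Appendix E. □

### 5.2 Clipper-Relative Algorithm Design

We remove the feedback by weighing upload time against the *relative* variance. We also damp the step when the observed costs are large. The damping does not depend on the current mini-batches, so it does not bias the update direction.

> **Algorithm 1: Clipper-Relative**
>
> **Input:** smoothness constant $\beta$, price $\lambda_c$, parameter $V$, initial model.
>
> Set $z=0$. In each round $t$:
>
> 1. Clients compute $g_n$ and report $G_n$.
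> 2. The server sets $\bar G^2=\frac1N\sum_nG_n^2$ and $\tilde G_n=G_n/\bar G$, with $0/0=0$.
> 3. It observes the channels and computes $P_n$ and $c_n$ from (5).
> 4. It solves (6) with $\tilde G$ in place of $G$ and samples the clients.
> 5. It applies (4) with step $\eta_t=1/(\beta\rho_t)$, where $\rho_t=2+\frac1N\sqrt{\sum_nc_n}$.
> 6. It updates the queues by (7).

The algorithm needs no channel statistics and no additional messages. Its guarantee covers a general learning problem, with possibly non-IID data.

**Assumption 1 (Interpolation).** *Each $g_n$ is the gradient of a freshly sampled convex, $\beta$-smooth loss with expectation $f_n$. All these losses are minimized at a common point $w^*$, and $f$ is $\mu$-strongly convex.*

**Theorem 5.** *Suppose Assumption 1 holds, with arbitrary budgets, channel means, and $V$. There are $b,C>0$, independent of the learning problem, such that Clipper-Relative satisfies*

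$$\mathbb E\|w^{(t)}-w^*\|\le\sqrt2\,e^{-b\mu t/\beta}\,\|w^{(0)}-w^*\|.$$

*The expected upload time of every round is at most $C$. Almost surely, $\limsup_{T\to\infty}\frac1T\sum_{t<T}q_n^{(t)}P_n^{(t)}\le\bar P_n$ for all $n$.*

*Proof.* See Appendix F. □

The regression problem of Section 3.3 has $\beta=1$ and $\mu=1/d$. For $L\ge1$, Markov's inequality therefore gives $T_\varepsilon=O(dL)$ and $W_\varepsilon=O(dL)$ at any fixed confidence level. On this problem, the vectors $\tilde G^{(t)}$ are IID across rounds, so the independence assumed in [17] holds exactly after normalization.

## 6 CONCLUSION

A fixed communication price can make an unbiased scheduler exponentially slow on a problem that uniform sampling solves at a linear rate. We have determined the threshold and the exponent of this slowdown for Clipper, shown that constant tuning cannot recover linear convergence in communication time, and given a variant that does. Our analysis uses one local step and equal client weights. For binding power budgets we obtain the exponential order only, and the exact exponent remains open.

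## A PROOFS OF THE LEMMAS

*Proof of Lemma 2.* Bounded increments follow from (7). For any $P'\in(0,P_{\max}]$, (5) gives $z_nP_n\le\lambda_c\tau(h_n,P')+z_nP'$. Thus $P_n\to0$ as $z_n\to\infty$, for each $h_n$. By bounded convergence, $\mathbb E[q_nP_n]\le\mathbb EP_n\le\bar P_n/2$ once $z_n$ is large. Hence, conditionally on the past,

$$\mathbb E[\|z^+\|^2-\|z\|^2]\le C-b\|z\|.$$

The inequality $\|z^+\|-\|z\|\le(\|z^+\|^2-\|z\|^2)/(2\|z\|)$ gives the drift bound. For small $\theta_0$, Taylor expansion then gives

$$\mathbb Ee^{\theta_0\|z^+\|}\le(1-\theta_0b_0/2)e^{\theta_0\|z\|}+C.$$

Iterating proves the last claim. □

*Proof of Lemma 3.* (a) The update lies in the span of $x_1,\dots,x_N$, which is a uniformly random $N$-dimensional subspace. The component of $e$ orthogonal to it is unchanged. The fraction $S_d$ of $\|e\|^2$ in the subspace has the stated beta law, and

$$\mathbb Ee^{\alpha Y_d}=\frac{\Gamma(d/2)\,\Gamma(((1-\alpha)d-N)/2)}{\Gamma((d-N)/2)\,\Gamma((1-\alpha)d/2)}\to(1-\alpha)^{-N/2}.$$

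(b) The vector $\xi$ converges in law to a standard normal vector, and $\langle x_n,x_k\rangle\to0$ in probability for $n\ne k$. Realize $a_n$ by comparing $q_n$ with an independent uniform variable. Lemma 1, (10), and the continuous mapping theorem give the claims about $X$. By (8),

$$\frac{\xi_n^2}{q_n}\le\xi_n^2+\frac{|\xi_n|}{m}\sum_k|\xi_k|+|\xi_n|\sqrt{\frac{Nc_n}{u}}.\tag{15}$$

Also $c_n\le\lambda_c\tau(h_n,P_{\max})+z_nP_{\max}$. By (3), the right side of (15) has a bounded moment of order $3/2$, uniformly in $d$ and locally uniformly in the state. Uniform integrability gives the claims about $\sigma$.

(c) Given the features and channels, the $s_n$ are independent with mean $\eta/N$. Moreover, $\mathbb E\xi_n^2=1$ and $\|\mathbb E[\xi_nx_n]\|^2=1/d$. Taking expectations in (10) gives (12). The two bounds in (13) follow from (15) and from the lower bound in (8). □

The next lemma turns a small escape probability into an upper bound on $T_\varepsilon$.

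**Lemma 4.** *Let $\eta\le m$ and let $d$ be large. Suppose that, from every state with $u\le K$, the chain reaches $\{u\le\varepsilon\}$ within $d^2$ rounds with probability at least $\pi_d$. Then, with $C$ independent of $K$,*

$$\Pr\{T_\varepsilon>t\}\le\frac CK+\frac{d^2}{t\pi_d}.$$

*Proof.* Since $\eta(1/N+1/m)<2$, equations (12) and (13) and Young's inequality give

$$\mathbb E[u^+\mid u,z]\le(1-b/d)u+C(1+\|z\|)/d.$$

By Lemma 2, $\sup_t\mathbb Eu^{(t)}\le C$. For each $i<t$, the Markov property now gives

$$\Pr\{i<T_\varepsilon\le i+d^2\}\ge\pi_d\Pr\{T_\varepsilon>i,\ u^{(i)}\le K\}\ge\pi_d\big(\Pr\{T_\varepsilon>t\}-C/K\big).$$

The left sides sum to at most $d^2$. □

## B PROOF OF THEOREM 1

*Lower bound.* By Lemma 3(a), $\mathbb EY_d\le C_Y$ for some constant $C_Y$ and all large $d$. Put $\omega=(C_Y+1)/b_0$.

Each cost is strictly decreasing in its channel gain, so the costs are almost surely distinct. Thus $\sum_n\mathbb E\sqrt{\delta_n}$ is positive and continuous in $z$. By (11) and (13), there is $u_1>0$ such that $\mathbb EX\ge\omega C_0+2$ whenever $u\le u_1$ and $\|z\|\le z_1$.

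There is then $R>0$ such that, for all large $d$,

$$\mathbb E\min\{X_d,R\}\ge\omega C_0+1\qquad(\varepsilon\le u\le u_1,\ \|z\|\le z_1).\tag{16}$$

Otherwise, take a violating sequence with $d,R\to\infty$ and convergent states. Lemma 3(a,b) would give $\mathbb E\min\{X,R'\}\le\omega C_0+1$ at the limit state for every $R'$, a contradiction.

Let $D=\min\{X_d,R\}-\omega(\|z^+\|-\|z\|)$. For $u\in[\varepsilon,u_1]$, its conditional mean is at least one. This follows from (16) when $\|z\|\le z_1$, and from Lemma 2 and the choice of $\omega$ otherwise. Since $|D|\le Y_d+C$, Taylor expansion and Lemma 3(a) give $\mathbb Ee^{-\theta D}\le1-\theta+C\theta^2$ for $0<\theta\le1/2$. Fix $\theta$ so small that this is at most one and $\theta\omega\le\theta_0$. Define

$$H_t=(u_1/u^{(t)})^{\theta d/2}\,e^{\theta\omega\|z^{(t)}\|}.$$

When $u^{(t)}\in[\varepsilon,u_1]$, the conditional mean of $H_{t+1}$ is at most $H_t$. When $u^{(t)}>u_1$, it is at most $Ce^{\theta_0\|z^{(t)}\|}$. Lemma 2 therefore gives $\mathbb EH_{t\wedge T_\varepsilon}\le H_0+Ct$. By Markov's inequality,

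$$\Pr\{T_\varepsilon\le t\}\le(\varepsilon/u_0)^{\theta d/2}+Ct\,(\varepsilon/u_1)^{\theta d/2}.\tag{17}$$

This proves the lower bound. The argument did not use $\eta\le m$.

*Upper bound.* Call a round *good* if:

- all $|\xi_n|$ lie in $[1,2]$;
- $|\langle x_n,x_k\rangle|\le\eta/(8N^3)$ for all $n\ne k$;
- the sampled set is exactly the nonempty set $\{n:q_n\ge m/N\}$.

Given $q$, the last event has probability at least $N^{-N}$. Hence, for large $d$, a round is good with probability at least $b$ from every state.

In a good round, every sampled client has $s_n\in[\eta/N,1]$, so (10) gives $u^+\le(1-\eta/(2Nd))u$. From $u\le K$, a run of $O(d\log(K/\varepsilon))$ good rounds reaches $\varepsilon$. Thus $\pi_d\ge e^{-C_Kd}$ for a constant $C_K$. Apply Lemma 4, first choosing $K$ so that $C/K<\chi/2$. □

## C PROOF OF THEOREM 2

For the limiting round, write

$$\kappa=\eta/N,\qquad r_n=|\xi_n|,\qquad j_n=\frac{\kappa r_n}{q_n},\qquad\psi_n=r_nj_n-\frac{j_n^2}{2}=\frac{r_n^2-(r_n-j_n)^2}{2}.$$

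Then $-X=\sum_na_n\psi_n$. Averaging over the indicators gives

$$\Lambda(u,\alpha)=\mathbb E\prod_nF_n,\qquad F_n=1-q_n+q_ne^{\alpha\psi_n}.\tag{18}$$

*Step 1: The threshold.* Fix $\xi$ and $c$. The objective of (6) is $uA(q)+\langle c,q\rangle$, where $A(q)=\sum_n\xi_n^2/(Nq_n)$. Adding the optimality inequalities at two values of $u$ shows that $A$ is non-increasing in $u$ along the minimizers. Thus $\sigma_d$ and $\sigma$ are non-increasing.

If $A$ has the same value at two such minimizers, uniqueness forces them to coincide. At least two coordinates $n,k$ of that minimizer are below one. By (9), the identity

$$c_n-c_k=\frac uN\Big(\frac{\xi_n^2}{q_n^2}-\frac{\xi_k^2}{q_k^2}\Big)$$

then holds for two values of $u$. This forces $c_n=c_k$, an event of probability zero. Hence $\sigma$ is strictly decreasing. By (13), $\sigma(0+)=\infty$ and $\sigma(\infty)<2/\eta$, so $u_*$ exists and is unique.

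If $\varepsilon>u_*$, then (12), monotonicity, and $\sigma_d(\varepsilon)\to\sigma(\varepsilon)<2/\eta$ give $\mathbb E[u^+\mid u]\le(1-b/d)u$ for all $u\ge\varepsilon$ and large $d$. Therefore $\Pr\{T_\varepsilon>t\}\le(u_0/\varepsilon)e^{-bt/d}$, which proves (i).

*Step 2: The bound $\alpha(u)\le1$.* Fix $\alpha>1$. Choose $\chi\in(0,1)$ with $\alpha(1-\chi^2)>1$ and $\kappa<1-\chi$. Condition on $r_1=R$, with $R$ large, and consider the event

$$r_k,c_k\in[1,2]\ \ (k\ge2),\qquad\Big|\kappa\sqrt{Nc_1/u}-R\Big|\le\chi R/2.$$

By (3), its probability is at least $bR^{-2}$.

On this event, (8) gives $j_1\ge(1-\chi)R$, so $q_1\le\kappa/(1-\chi)<1$. The remaining probabilities sum to at least $1-\kappa/(1-\chi)$. By (9), $\nu$ is therefore bounded above independently of $R$. Applying (9) again gives $j_1\le(1+\chi)R$ and $j_k\le C$ for $k\ge2$.

It follows that $q_1\ge\kappa/2$, that $\psi_1\ge(1-\chi^2)R^2/2$, and that $F_k\ge b$ for $k\ge2$. Hence, for some $R_0$,

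$$\Lambda(u,\alpha)\ge b\int_{R_0}^\infty R^{-2}e^{(\alpha(1-\chi^2)-1)R^2/2}\,dR=\infty.$$

*Step 3: Continuity and positivity.* The variable $X$ is integrable and nonconstant, and $X\ge-\frac12\sum_n\xi_n^2$. Thus $\Lambda(u,\cdot)$ is finite on $[0,1)$, is strictly convex where finite, and has right derivative $-\mathbb EX$ at zero. So $\alpha(u)>0$ exactly when $u<u_*$. Also $\Lambda(u,\alpha)<1$ for $0<\alpha<\alpha(u)$, and $\Lambda(u,\alpha)>1$ for $\alpha>\alpha(u)$.

The function $\Lambda(\cdot,\alpha)$ is continuous for $\alpha<1$ by uniform integrability. It is lower semicontinuous for every $\alpha$ by Fatou's lemma. Both strict inequalities therefore persist under small changes of $u$, which proves that $\alpha(\cdot)$ is continuous.

In the remaining steps, write $\ell(u)=\frac12\log u$. One round changes $\ell$ by $X_d/d$.

*Step 4: Lower bound in (14).* Fix $\chi\in(0,1)$ and $\bar u\in(\varepsilon,u_*)$. Define $\Psi$ by $\Psi(\ell(\bar u))=0$ and $\Psi'(\ell(u))=(1-\chi)\alpha(u)$ for $u\in[\varepsilon,\bar u]$. Extend $\Psi'$ continuously by constants outside this interval, so that $0<\Psi'\le1-\chi$. Put $H(u)=e^{-d\Psi(\ell(u))}$.

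We have $H(u^+)/H(u)\le e^{(1-\chi)Y_d}$, and these bounds are uniformly integrable for large $d$. Along states converging to $u\in[\varepsilon,\bar u]$, the mean of the ratio therefore converges to $\Lambda(u,(1-\chi)\alpha(u))<1$. By compactness, $\mathbb EH(u^+)\le H(u)$ on this whole interval for large $d$. For $u>\bar u$, we have $\mathbb EH(u^+)\le C$. As in Appendix B,

$$\Pr\{T_\varepsilon\le t\}\le\frac{H(u_0)+Ct}{H(\varepsilon)}.$$

Here $H(u_0)/H(\varepsilon)\to0$ and $\log H(\varepsilon)=d(1-\chi)(I(\varepsilon)-I(\bar u))$. Letting $\chi\downarrow0$ and $\bar u\uparrow u_*$ proves the lower bound.

*Step 5: Upper bound in (14).* Fix $K>u_*$ and $\chi\in(0,1)$. Now let $\Psi'(\ell(u))=\alpha(u)+\chi$ for all $u>0$, and define $H$ from $\Psi$ as before. There are $R,\vartheta>0$ such that, for all large $d$,

$$\mathbb E\big[H(u^+)\mathbf 1\{|X_d|<R\}\big]\ge(1+\vartheta)H(u)\qquad(\varepsilon\le u\le2K).\tag{19}$$

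Otherwise, take a violating sequence with $d,R\to\infty$, $\vartheta\to0$, and states converging to some $u$. The portmanteau theorem gives $\mathbb E[e^{-(\alpha(u)+\chi)X}\mathbf 1\{|X|<R'\}]\le1$ for every $R'$. This contradicts $\Lambda(u,\alpha(u)+\chi)>1$.

Start at $u\in(\varepsilon,K]$. Stop the chain when it leaves $(\varepsilon,2K)$ or takes a step with $|X_d|\ge R$. In the latter case, replace $H$ by zero. By (19), the stopped version of $(1+\vartheta)^{-t}H(u^{(t)})$ is a submartingale. Since $\Psi'\le2$, an exit below $\varepsilon$ gives $H$ a value of at most $e^{2R}H(\varepsilon)$. Evaluating at time $d^2$ yields

$$H(K)\le H(u)\le e^{2R}H(\varepsilon)\Pr\{T_\varepsilon\le d^2\}+H(2K)+(1+\vartheta)^{-d^2}H(\varepsilon).$$

The last two terms are $o(H(K))$. Thus Lemma 4 applies with

$$\pi_d=b\,\frac{H(K)}{H(\varepsilon)}=b\exp\Big\{-d\Big(I(\varepsilon)+\frac\chi2\log\frac K\varepsilon\Big)\Big\}.$$

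Given $\gamma>0$, choose $\chi$ so that $\frac\chi2\log(K/\varepsilon)<\gamma$. Then

$$\limsup_{d\to\infty}\Pr\{T_\varepsilon>e^{d(I(\varepsilon)+\gamma)}\}\le C/K.$$

Letting $K\to\infty$ completes the proof. □

## D PROOF OF THEOREM 3

All constants in this appendix depend only on $\varrho=P_{\max}\mathbb Eh_1/N_0$. By scaling, assume $\lambda=1$. Put $v=Nu/\eta^2$ and $\bar r=\frac1N\sum_nr_n$, and keep the notation of (18). Since $\kappa\le m/N\le1/2$, Lemma 1 gives

$$\sqrt{\delta_n/v}\le j_n\le\max\{\kappa r_n,\ \sqrt{c_n/v}+\bar r\}.\tag{20}$$

The survival function of a cost is $1-\exp\{-(e^{1/x}-1)/\varrho\}$. Its hazard rate is continuous on $(0,\infty)$ and tends to zero at both ends, so it is bounded.

Call the $m$ cheapest clients *cheap* and the others *expensive*. Condition on the identities and costs of the cheap clients. The expensive costs are then IID, with the original law conditioned to exceed $c_{(m)}$. By the hazard bound, each expensive gap $\delta_n$ has conditional density at most $C$. In particular, $\mathbb E\delta_n^{1/2}\ge b$ and $\mathbb E\delta_n^{-1/2}\le C$ for these clients. The $r_n$ are independent of all costs.

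*Step 1: The threshold.* The equation $\sigma(u_*)=2/\eta$ reads $\frac1N\sum_n\mathbb E[r_nj_n]=2$. At least half of the clients are expensive, and $\mathbb E\bar r^2\le1$. Thus (20) gives

$$\frac b{\sqrt v}\le\frac1N\sum_n\mathbb E[r_nj_n]\le\frac32+\frac C{\sqrt v}.$$

Hence $v_*:=Nu_*/\eta^2$ lies between two positive constants.

*Step 2: Upper bound on the exponent.* Let $Q$ be the sum of $q_n$ over the expensive clients. By (20), $q_n\le\kappa r_n\sqrt{v/\delta_n}$ for these clients, so $\mathbb EQ\le C\eta\sqrt v$.

The sum of $1-q_n$ over the cheap clients also equals $Q$. Hence at most $2Q$ cheap clients have $q_n<1/2$. Moreover, the sum of $q_n$ over all clients with $q_n<1/2$ is at most $2Q$.

Let $0\le\alpha\le1$. If $q_n<1/2$, then $\log F_n\ge\log(1-q_n)\ge-2q_n$. If $q_n\ge1/2$, Jensen's inequality gives

$$\log F_n\ge\alpha q_n\psi_n=\alpha\kappa r_n^2\Big(1-\frac{\kappa}{2q_n}\Big)\ge\frac{\alpha\kappa r_n^2}{2}.$$

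Therefore

$$\sum_n\log F_n\ge\frac{\alpha\kappa}{2}\sum_{n\text{ cheap}}\min\{r_n^2,1\}-5Q.$$

Another application of Jensen's inequality gives $\log\Lambda(u,\alpha)\ge\eta(b\alpha m/N-C\sqrt v)$. With Theorem 2, this shows $\alpha(u)\le\min\{1,C\sqrt v\,N/m\}$. Integrating against $dv/(2v)$ up to $v_*\le C$ yields $I(0)\le\log(N/m)+C$.

*Step 3: A product bound.* Let $\alpha=1-\zeta$, where $v\le\zeta\le1/2$ and $v\le1/36$. We always have $\psi_n\le r_n^2/2$ and $q_n\psi_n\le\kappa r_n^2$. If $\psi_n>0$, then $j_n<2r_n$, so $\delta_n<4vr_n^2$ by (20). The inequality $e^y-1\le ye^y$ now gives

$$F_n\le1+\kappa r_n^2e^{\alpha r_n^2/2}\,\mathbf 1\{\delta_n<4vr_n^2\}.\tag{21}$$

Let $\bar c$ be the median of the cost law, and put $A=\sqrt{\bar c+2}$ and $\mathcal G=\{c_{(m)}\le\bar c\}$. On $\mathcal G$, define

$$\mathcal E=\{n:1\le r_n\le2,\ \bar c+1\le c_n\le\bar c+2\}.$$

Off $\mathcal G$, let $\mathcal E$ be empty. For $n\in\mathcal E$, (20) gives $j_n\ge v^{-1/2}\ge6$. Thus $\psi_n\le-6$ and $F_n\le1-q_n/2\le e^{-q_n/2}$. The upper bound in (20) also gives

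$$q_n\ge\frac{\kappa}{A/\sqrt v+\bar r}\ge\frac{\kappa\sqrt v}{A}-\kappa v\bar r.$$

Since $|\mathcal E|\bar r\le\sum_nr_n$, these bounds and (21) imply $\prod_nF_n\le\prod_n\Xi_n$, where

$$\Xi_n=\exp\Big\{\frac{\kappa vr_n}{2}-\frac{\kappa\sqrt v}{2A}\mathbf 1\{n\in\mathcal E\}\Big\}\Big(1+\kappa r_n^2e^{\alpha r_n^2/2}\mathbf 1\{\delta_n<4vr_n^2\}\Big).$$

The $\Xi_n$ do not involve $q$, and they are independent under our conditioning. They satisfy

$$\Xi_n\le e^{\kappa vr_n/2}-b\kappa\sqrt v\,\mathbf 1\{n\in\mathcal E\}+\kappa r_n^2e^{(\alpha r_n^2+\kappa vr_n)/2}\mathbf 1\{\delta_n<4vr_n^2\}.$$

Because $\kappa vr_n/2\le\zeta(r_n^2+1)/8$, Gaussian integration gives

$$\mathbb E\big[r_n^ke^{(\alpha r_n^2+\kappa vr_n)/2}\big]\le C\zeta^{-(k+1)/2},\qquad k=2,4.$$

For an expensive client, the event $\delta_n<4vr_n^2$ has probability at most $Cvr_n^2$ given $r_n$. On $\mathcal G$, that client belongs to $\mathcal E$ with probability at least $b$. Hence, for some $b_1\in(0,1]$, the conditional means satisfy

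$$\mathbb E\Xi_n\le\begin{cases}1+C\kappa\zeta^{-3/2},&n\text{ cheap},\\ 1+C\kappa v\zeta^{-5/2}-4b_1\kappa\sqrt v\,\mathbf 1_{\mathcal G},&n\text{ expensive}.\end{cases}$$

Multiplying these bounds and using $N-m\ge N/2$, the conditional mean of $\prod_nF_n$ is at most

$$\exp\Big\{\eta\Big[C_1\Big(\frac mN\zeta^{-3/2}+v\zeta^{-5/2}\Big)-2b_1\sqrt v\,\mathbf 1_{\mathcal G}\Big]\Big\}.\tag{22}$$

*Step 4: Lower bound on the exponent.* Choose

$$\zeta(v)=C_2\Big[\Big(\frac{m}{N\sqrt v}\Big)^{2/3}+v^{1/5}\Big],$$

with $C_2\ge1$ so large that the positive term in the brackets of (22) is at most $b_1\sqrt v$. Next, choose a constant $C_3\ge\max\{36,v_*\}$ so large that $\zeta(v)\le1/2$ on

$$\mathcal J=[\,C_3(m/N)^2,\ 1/C_3\,].$$

If $\mathcal J$ is empty, then $N/m<C_3$ and the required bound follows from $I\ge0$. Otherwise $m\le N/36$, and Step 3 applies throughout $\mathcal J$.

By Hoeffding's inequality, $p:=\Pr(\mathcal G^c)\le e^{-N/8}$. Put $y=b_1\eta\sqrt v\le m$. Then $pe^y\le1/2\le1-p$, and (22) gives

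$$\Lambda(u,1-\zeta)\le(1-p)e^{-y}+pe^y=1-(1-e^{-y})(1-p-pe^y)\le1.$$

Thus $\alpha(u)\ge1-\zeta(v)$ on $\mathcal J$. In particular, $\mathcal J$ lies below $v_*$. For $\varepsilon\le(m/N)^2u_*$, we conclude that

$$I(\varepsilon)\ge\int_{\mathcal J}\frac{1-\zeta(v)}{2v}\,dv\ge\log\frac Nm-C,$$

since both terms of $\zeta(v)/v$ have bounded integrals over $\mathcal J$. □

## E PROOF OF THEOREM 4

Here $b$ and $C$ do not depend on $\eta,\lambda_c,u_0,\varepsilon$.

*Time per round.* Fix $\bar u>0$ and put $U=\max\{1,\bar u/\lambda_c\}$. We claim that, whenever $u\ge\bar u$, the round time truncated at $U$ has conditional mean at least $b(1+\log U)$.

Given $q$, some client is sampled with probability at least $1-e^{-m}$. This gives a positive constant lower bound. Next, suppose all $|\xi_k|\in[1,2]$ and $\tau_1:=\tau(h_1,P_{\max})\le\bar u/\lambda_c$. Then $c_1\le u$, and (8) gives $q_1\ge b$. By (3), the truncated mean is also at least

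$$b\,\mathbb E\big[\tau_1\mathbf 1\{\tau_1\le\bar u/\lambda_c\}\big]\ge b\log U-C.$$

The two bounds together prove the claim.

The truncated times are bounded, so the martingale law of large numbers applies as $t\to\infty$. Outside an event of vanishing probability, if the first $t$ rounds all have $u\ge\bar u$, they take time at least $bt(1+\log U)$.

*The case $\sigma(\varepsilon)>2/\eta$.* Here $\mathbb EX$ is bounded below by a positive number on some interval $[\varepsilon,u_1]$ with $u_1>\varepsilon$. The proof of (17) applies with $\omega=0$, since it needs only a positive lower bound on the mean of $D$. Hence $T_\varepsilon\ge d^2$ with probability tending to one. So $W_\varepsilon\ge bd^2$ with probability tending to one, which suffices because $L$ is fixed.

*The case $\sigma(\varepsilon)\le2/\eta$.* Since $\sigma\ge1/N$, we have $\eta\le2N$. The lower bound in (13) gives $\varepsilon\ge b\eta^2\lambda_c$.

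By (10) and Lemma 3(a),

$$\frac{u^+}{u}\ge1-\min\Big\{S_d,\ \frac2d\sum_ns_n\xi_n^2\Big\}.$$

The negative part of $X_d$ therefore satisfies

$$X_d^-\le2\sum_ns_n\xi_n^2+Y_d\mathbf 1\{S_d>1/2\}.$$

Its conditional mean is at most $3\eta$ for large $d$. Its conditional second moment is bounded because $X_d^-\le Y_d$.

Let $t=\lfloor dL/(16\eta)\rfloor$. By Chebyshev's inequality for martingale sums, the first $t$ negative parts sum to less than $dL/4$ with probability tending to one. On that event, $u$ stays above $\bar u=\varepsilon e^{L/2}$ during these rounds. Hence, with probability tending to one,

$$W_\varepsilon\ge\frac{b\,dL}{\eta}\Big(1+\log\max\{1,b\eta^2e^{L/2}\}\Big).$$

If $\eta\ge e^{-L/8}$, the last factor is at least $bL$, and $\eta\le2N$. Otherwise $1/\eta\ge L/8$. In both cases $W_\varepsilon\ge b\,dL^2$. □

## F PROOF OF THEOREM 5

*Convergence.* Let $\hat g=\frac1N\sum_na_ng_n/q_n$. If $\bar G>0$, then $\sum_n\tilde G_n^2=N$. Lemma 1 and the Cauchy–Schwarz inequality give

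$$\sum_n\frac{\tilde G_n^2}{q_n}\le N+\frac{N^2}{m}+N\sqrt{\textstyle\sum_nc_n}.$$

Averaging over the sampling indicators, we obtain

$$\mathbb E\|\hat g\|^2=\Big\|\frac1N\sum_ng_n\Big\|^2+\frac1{N^2}\sum_n\Big(\frac{G_n^2}{q_n}-G_n^2\Big)\le\rho_t\bar G^2.$$

This bound is trivial if $\bar G=0$.

Let $e=w-w^*$. Convexity, smoothness, and interpolation imply $G_n^2\le\beta\langle g_n,e\rangle$. Condition on the past and on the current channels, which determine $\eta_t$. The estimator $\hat g$ remains unbiased, so

$$\mathbb E\|e^+\|^2\le\|e\|^2-(2\eta_t-\eta_t^2\rho_t\beta)\langle\nabla f(w),e\rangle\le(1-\mu\eta_t)\|e\|^2.$$

Thus $\|e^{(t)}\|^2\exp(\mu\sum_{i<t}\eta_i)$ is a supermartingale. By the Cauchy–Schwarz inequality,

$$\mathbb E\|e^{(t)}\|\le\|e^{(0)}\|\Big(\mathbb E\exp\Big\{-\frac\mu\beta\sum_{i<t}\rho_i^{-1}\Big\}\Big)^{1/2}.\tag{23}$$

When $\|z^{(i)}\|\le z_1$, the conditional mean of $\rho_i^{-1}$ given the past is at least some $b_2>0$. Put

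$$D_i=\rho_i^{-1}-\frac{b_2}{2C_0}\big(\|z^{(i+1)}\|-\|z^{(i)}\|\big).$$

By Lemma 2, the $D_i$ are bounded, and their conditional means are at least a positive constant in every state. Since $z^{(0)}=0$, we have $\sum_{i<t}\rho_i^{-1}\ge\sum_{i<t}D_i$. Azuma's inequality gives $\Pr\{\sum_{i<t}\rho_i^{-1}<bt\}\le e^{-bt}$ for some $b>0$. Because $\mu\le\beta$, the expectation in (23) is at most $2e^{-b\mu t/\beta}$. This proves the convergence bound.

*Upload time.* By (5), $\lambda_c\sum_nq_n\tau(h_n,P_n)$ is at most the optimal value of the normalized problem (6). We bound that value by a feasible choice. Give the most expensive client probability $(m/N)(1+c_{(N)})^{-1/2}$, and divide the remaining mass equally among the others. Their probabilities lie in $[m/N,1]$, so the optimal value is at most

$$C\sqrt{1+c_{(N)}}+m\,c_{(N-1)}\le C\Big(1+\sum_n\sqrt{c_n}+\sum_{n\ne k}\sqrt{c_nc_k}\Big).$$

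Given the past, the costs are independent, and (3) gives $\mathbb E\sqrt{c_n}\le C\sqrt{1+\|z\|}$. The conditional mean of the right side is therefore at most $C(1+\|z\|)$. Lemma 2 bounds its expectation uniformly in $t$.

*Power budgets.* Summing (7) gives

$$\frac1T\sum_{t<T}q_n^{(t)}P_n^{(t)}\le\bar P_n+\frac{Vz_n^{(T)}}{T}.$$

The last term tends to zero almost surely, by Lemma 2 and the Borel–Cantelli lemma. □
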